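\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opC}{\mathbb{C}_{\mathrm{caus}}}
\newcommand{\opCp}{\mathbb{C}^{\otimes}_{\mathrm{caus}}}
\newcommand{\inC}{\mathsf{C}_{\mathrm{caus}}}

\title{A Short Proof of the Entanglement-Assisted Capacity Theorem
with Causal Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

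\begin{document}
\maketitle

\begin{abstract}
Pereg characterized the entanglement-assisted classical capacity of a
finite-dimensional quantum channel governed by an i.i.d.\ classical parameter
that the encoder learns causally. The capacity is the supremum of a mutual
information over auxiliary systems of arbitrary finite dimension. We give a
short proof that invokes no channel coding theorem, packing lemma, or
hypothesis-testing bound. At each channel use, the sender signals by choosing
one of a fixed number of entangled pairs. Codewords are selected greedily by
counting dimensions, and the error probability is bounded by subtracting two
traces. Beyond linear algebra, the proof uses only the weak law of large
numbers, Fano's inequality, and the monotonicity of quantum relative entropy.
The direct part uses product encoders, while the converse allows encoders with
quantum memory.
\end{abstract}

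\begin{IEEEkeywords}
Quantum Shannon theory, entanglement assistance, causal side information,
position-based coding, maximal codes.
\end{IEEEkeywords}

\section{Introduction}
A transmitter who observes the current state of a noisy channel can adapt each
input to it. Shannon \cite{Shannon58} showed that, with such causal channel
side information (CSI), the capacity of a classical channel $p_{Y|X,S}$ is
$\max I(T;Y)$, where $T$ is a random map from states to inputs, independent of
$S$, and $X=T(S)$. His idea was to enlarge the input alphabet, so that a single
letter specifies a response to every state.

For a quantum channel without a state, Bennett, Shor, Smolin, and Thapliyal
\cite{BSST} identified the entanglement-assisted capacity with the maximal
quantum mutual information. Dupuis \cite{Dupuis} extended their theorem to
non-causal CSI, and Pereg \cite[Theorem 6]{Pereg} extended it to causal CSI.
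Yao and Jafar \cite{YaoJafar} have recently shown that, in the causal setting,
entanglement can increase the capacity even of a classical channel.

Most of the work in Pereg's theorem lies in the direct part. Once the response
to the state is fixed, one has an ordinary quantum channel and could quote
\cite{BSST}, but this only moves the work elsewhere. The proof in \cite{Pereg}
decomposes the shared state into type classes, applies random Heisenberg--Weyl
operators, and verifies the hypotheses of the quantum packing lemma \cite{HDW}.
The shortest earlier route that we know combines the position-based coding of
Anshu, Jain, and Warsi \cite{AJW} with Cheng's analysis of the pretty-good
measurement \cite{Cheng}. It needs one trace inequality to reduce decoding to
binary hypothesis testing, and another to solve the testing problem.

Here we prove the theorem without either step, by means of two observations.
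\begin{enumerate}
\item \emph{A position can serve as a letter.} Let Alice and Bob share $L$
entangled pairs for each channel use, and let the letter $x$ tell Alice which
pair to use. Bob's $L$ possible states have the same spectrum. One partial
trace shows that, for large $L$, mixing these states raises the entropy by
almost the desired mutual information. This calculation involves a single
channel use.
\item \emph{Nested subspaces need no union bound.} Let $W_m$ project onto the
span of the typical subspaces of the first $m$ codewords, and decode with
$W_m-W_{m-1}$. The state of codeword $m$ lies almost entirely in $W_m$. Since
$W_{m-1}$ has small rank, that codeword can be chosen to have almost no weight
in $W_{m-1}$. The success probability is the difference of these two weights.
\end{enumerate}
The first observation builds on position-based coding \cite{AJW} and on a step
in the proof of the convex-split lemma \cite{ADJ}. The second shortens Winter's
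maximal-code argument \cite{Winter}. Subsection~\ref{subsec:related} specifies
what is borrowed, and Subsection~\ref{subsec:discussion} compares the proofs.

\section{Definitions and Related Work}

\subsection{Notation, States, and Information Measures}
All alphabets are finite, all Hilbert spaces are finite-dimensional, and
logarithms are to base two. We write $[1:L]=\{1,\ldots,L\}$ and
$x^i=(x_1,\ldots,x_i)$. Subscripts on a state indicate its marginals, and
$\preceq$ is the positive semidefinite order. The entropy and the relative
entropy are
\begin{align}
H(\rho)=-\Tr(\rho\log\rho),\qquad
D(\rho\|\sigma)=-H(\rho)-\Tr(\rho\log\sigma),
\end{align}
where the support of $\rho$ will always lie in that of $\sigma$. The mutual
information is
\begin{align}
I(G;B)_\omega=H(\omega_G)+H(\omega_B)-H(\omega_{GB})
=D(\omega_{GB}\|\omega_G\otimes\omega_B),
\end{align}
and its conditional version is defined by the chain rule,
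$I(A;B|C)=I(A;BC)-I(A;C)=I(AC;B)-I(C;B)$.

\subsection{Quantum Channel}
A random-parameter quantum channel $\cN$ is specified by a distribution $q$ on
$\cS$ and by channels (completely positive trace-preserving maps)
$\cN^{(s)}_{A\to B}$, $s\in\cS$. The parameters $S_1,S_2,\ldots$ are i.i.d.\
according to $q$, independently of the message and of the shared entanglement.
At time $i$, the map $\cN^{(S_i)}$ takes Alice's input $A_i$ to Bob's output
$B_i$. Alice knows $S^i$ when she prepares $A_i$. Bob is not given the
parameters.

\subsection{Coding}
\begin{definition}\label{def:code}
A $(2^{nR},n)$ entanglement-assisted code with causal CSI has
$J=\lceil 2^{nR}\rceil$ messages and three components:
\begin{itemize}
\item a pure state $\Psi_{T_AT_B}$, with $T_A$ held by Alice and $T_B$ by Bob;
\item encoding channels $\cE^{m,s^i}_{Q_{i-1}\to A_iQ_i}$, applied at time
$i\in[1:n]$ when the message is $m$ and $S^i=s^i$, where $Q_i$ is Alice's
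memory and $Q_0=T_A$;
\item a decoding measurement (POVM) $\{\Lambda_m\}_{m\in[1:J]}$ on $T_BB^n$.
\end{itemize}
It is a \emph{product code} if $T_A=T_{A,1}\cdots T_{A,n}$ and the $i$th
encoding channel maps $T_{A,i}$ to $A_i$, leaving the other factors untouched.
It is a $(2^{nR},n,\eps)$ code if $\Tr(\Lambda_m\sigma^m)\geq1-\eps$ for every
$m$, where $\sigma^m$ is the state of $T_BB^n$ given the message $m$, averaged
over $S^n$.
\end{definition}

A rate $R\geq0$ is achievable if, for each $\eps>0$, $(2^{nR},n,\eps)$ codes
exist for all large $n$. Let $\opC(\cN)$ be the supremum of the achievable
rates, and let $\opCp(\cN)$ be the same supremum for product codes. Clearly,
$\opCp(\cN)\leq\opC(\cN)$.

Product codes are those of \cite[Definition 1]{Pereg}, whereas the scheme
constructed there starts with a joint unitary on all of Alice's systems. We
treat both classes, so the result holds under either convention.

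\subsection{Related Work}\label{subsec:related}
The proofs of the theorem without CSI in \cite{BSST,Holevo02,Shor} apply the
Holevo--Schumacher--Westmoreland (HSW) theorem \cite{Holevo98,SW} to an
ensemble defined on a long block of channel uses. Encoding by permutations of
such a block is studied in \cite{WangHayashi,Wang}. Yao and Jafar
\cite{YaoJafar} obtain lower bounds for particular classical channels with CSI
by using entanglement to convert each use into a channel without a state. Our
scheme also converts one use at a time. It handles the CSI through the virtual
channel of \cite{Pereg}, which is the quantum form of Shannon's idea.

The states in Lemma~\ref{lem:position} below are those of position-based coding
\cite{AJW}, in which the position represents the entire message. The
partial-trace inequality that proves the lemma appears in the proof of the
convex-split lemma by Anshu, Devabathini, and Jain \cite{ADJ}. We use it as a
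lower bound on the Holevo information of one channel use.

Greedy code construction goes back to Feinstein \cite{Feinstein}. Winter
\cite[Theorem 10]{Winter} adapted it to classical-quantum channels, including
the dimension count. Our decoder is essentially the projective one of
\cite[Remark 11]{Winter}; see also the Gram--Schmidt decoder of Farkas
\cite{Farkas}. Winter bounds its error through the gentle measurement lemma,
which we replace by the subtraction in \eqref{eq:success}. Our converse is the
standard argument for causal CSI \cite[Chapter 7]{EGK}, as is the one in
\cite{Pereg}.

Thus, our contribution is the use of positions as letters of a fixed alphabet,
together with the shorter error analysis. We are not aware of an earlier proof
along these lines.

\section{Information Theoretic Tools}

\subsection{Entropy Inequalities}
We quote two standard inequalities. The first is the monotonicity of relative
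entropy \cite{Lindblad}: for all states $\rho,\sigma$ and every channel
$\mathcal{T}$,
\begin{align}\label{eq:mono}
D(\rho\|\sigma)\geq D(\mathcal{T}(\rho)\|\mathcal{T}(\sigma)).
\end{align}
In particular, mutual information is non-negative and does not increase when a
channel acts on one of its two arguments. The second is Fano's inequality
\cite[Chapter 2]{EGK}: if $M$ is uniform on $[1:J]$ and
$\Pr(\hat M\neq M)\leq\eps$, then
\begin{align}\label{eq:fano}
I(M;\hat M)\geq(1-\eps)\log J-1.
\end{align}

\subsection{Quantum Typical Subspaces}
We need only the familiar fact that $\rho^{\otimes n}$ occupies about
$2^{nH(\rho)}$ dimensions. Its proof is recalled in
Appendix~\ref{app:typical}.

\begin{lemma}[see \cite{Schumacher,Winter}]\label{lem:typical}
Fix a state $\rho$ and $\eps,\delta>0$. For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] some projector $P$ with $\rank P\leq2^{n(H(\rho)+\delta)}$ satisfies
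$\Tr(P\rho^{\otimes n})\geq1-\eps$;
\item[(b)] every projector $W$ with $\rank W\leq2^{n(H(\rho)-\delta)}$
satisfies $\Tr(W\rho^{\otimes n})\leq\eps$.
\end{enumerate}
\end{lemma}

\section{Main Results}

\subsection{Causal Side Information at the Encoder}
A \emph{strategy} consists of a state $\theta_{GK}$ and channels
$\cF^{(s)}_{K\to A}$, $s\in\cS$, where $G$ and $K$ have arbitrary finite
dimensions. Its output state is
\begin{align}\label{eq:omega}
\omega_{GB}=\sum_{s\in\cS}q(s)\,
\big(\id_G\otimes(\cN^{(s)}\circ\cF^{(s)})\big)(\theta_{GK}).
\end{align}
Define
\begin{align}\label{eq:formula}
\inC(\cN)=\sup_{\theta_{GK},\,\{\cF^{(s)}\}}I(G;B)_\omega .
\end{align}
We may take $\theta_{GK}$ to be pure: adding a purifying system to $K$, which
every $\cF^{(s)}$ discards, does not change $\omega_{GB}$.

\begin{remark}
In \cite[Eq.~(33)]{Pereg}, this quantity is written as $\max I(K;B)_\omega$,
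with $K$ denoting both the input of $\cF^{(s)}$ and the reference system. We
give the two systems separate names. The state \eqref{eq:omega} is the one used
in the direct part there, namely the result of sending half of the shared state
through the virtual channel $\sum_sq(s)\,\cN^{(s)}\circ\cF^{(s)}$
\cite[Eq.~(38)]{Pereg}. We write a supremum because the auxiliary dimensions
are unrestricted. Neither \cite{Pereg} nor the present paper proves that it is
attained.
\end{remark}

The following lemma turns mutual information into an entropy gap between a
mixture and its components.

\begin{lemma}\label{lem:position}
Given a state $\omega_{GB}$ and an integer $L\geq1$, define states on
$G_1\cdots G_LB$ by
\begin{align}\label{eq:letters}
\rho_x=\omega_{G_xB}\otimes\bigotimes_{y\neq x}\omega_{G_y}
\quad\text{for }x\in[1:L],\qquad
\bar\rho=\frac1L\sum_{x=1}^L\rho_x .
\end{align}
If $R<I(G;B)_\omega$, then $H(\bar\rho)-H(\rho_1)>R$ for all sufficiently
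large $L$.
\end{lemma}

Lemma~\ref{lem:position} is proved in Appendix~\ref{app:position}. We can now
state the capacity theorem.

\begin{theorem}[cf.\ {\cite[Theorem 6]{Pereg}}]\label{thm:main}
For every finite-dimensional random-parameter quantum channel $\cN$ with
i.i.d.\ parameters from a finite set,
\begin{align}
\opCp(\cN)=\opC(\cN)=\inC(\cN).
\end{align}
Moreover, every rate $0\leq R<\inC(\cN)$ is achieved by product codes with a
projective decoder and shared state $\theta^{\otimes nL}$, where the pure state
$\theta$ and the integer $L$ depend only on $\cN$ and $R$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

\subsection{Discussion}\label{subsec:discussion}
To compare proofs of the direct part, we count the results they quote as well
as the steps they display.
\begin{itemize}
\item The proof in \cite{Pereg} needs the type decomposition of the shared
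state, averages over Heisenberg--Weyl operators, and four estimates for typical
projectors. It then quotes the packing lemma \cite{HDW}, which contains the
analysis of the square-root measurement for a random code.
\item The route through \cite{BSST,Holevo02,Shor} needs the HSW theorem and an
asymptotic entropy calculation for an ensemble on many channel uses.
\item Position-based coding reduces decoding to a binary test. This is done by
the Hayashi--Nagaoka inequality \cite{HN,AJW}, by a quantum union bound
\cite{Sen,KLW}, or by a trace inequality for the pretty-good measurement
\cite[Fact (vii)]{Cheng}; see \cite[Section 4.6]{Cheng} for channels with CSI.
Reaching the mutual information then takes a hypothesis-testing result, such as
the quantum Stein lemma or the inequality of Audenaert \emph{et al.}
\cite{Audenaert}.
\end{itemize}
Our direct part uses none of these. It relies on \eqref{eq:mono}, which the
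converse needs in any case, and on Lemma~\ref{lem:typical}, which is the law of
large numbers for eigenvalues. The analysis never multiplies two non-commuting
projectors, so there is no measurement disturbance to estimate. It also bounds
the maximal error directly, without expurgation. The code uses $nL$ copies of
$\theta$, whereas assigning a position to each message uses $n\lceil
2^{nR}\rceil$ copies. On the other hand, the one-shot methods give error
exponents and second-order bounds, which we do not obtain.

When $|\cS|=1$, the channel $\cF$ can be absorbed into $\theta$, and the
resulting state can be purified by enlarging $G$, which does not decrease
$I(G;B)$. Hence the argument also proves the capacity theorem of \cite{BSST}.
We do not treat non-causal CSI.

\appendices

\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}
Write $H=H(\rho)$, and let $P$ be the spectral projector of $\rho^{\otimes n}$
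for the interval $[2^{-n(H+\delta/2)},2^{-n(H-\delta/2)}]$. Let
$Z_1,Z_2,\ldots$ be i.i.d.\ according to the eigenvalue distribution $\lambda$
of $\rho$. By the weak law of large numbers,
\begin{align}
\Tr(P\rho^{\otimes n})
=\Pr\bigg(\Big|-\frac1n\sum_{i=1}^n\log\lambda(Z_i)-H\Big|
\leq\frac\delta2\bigg)\longrightarrow1 .
\end{align}
The eigenvalues of $\rho^{\otimes n}$ sum to one, so
$\rank P\leq2^{n(H+\delta/2)}$. This proves (a). For (b), the inequality
$\rho^{\otimes n}\preceq2^{-n(H-\delta/2)}\one+(\one-P)\rho^{\otimes n}$ gives
\begin{align}
\Tr(W\rho^{\otimes n})\leq2^{-n\delta/2}+\Tr\big((\one-P)\rho^{\otimes n}\big).
\end{align}
The right-hand side does not depend on $W$ and tends to zero. \qed

\section{Proof of Lemma~\ref{lem:position}}\label{app:position}
Swapping $G_1$ and $G_x$ takes $\rho_1$ to $\rho_x$ and fixes $\bar\rho$. Hence
$\Tr(\rho_x\log\bar\rho)$ is the same for every $x$, and so equals its average,
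$-H(\bar\rho)$. Therefore,
\begin{align}\label{eq:gap}
H(\bar\rho)-H(\rho_1)=D(\rho_1\|\bar\rho)
\geq D\Big(\omega_{GB}\,\Big\|\,
\tfrac1L\,\omega_{GB}+\big(1-\tfrac1L\big)\,\omega_G\otimes\omega_B\Big).
\end{align}
The inequality is \eqref{eq:mono} for the partial trace over $G_2\cdots G_L$,
which takes $\rho_1$ to $\omega_{GB}$ and every other $\rho_x$ to
$\omega_G\otimes\omega_B$. The operators on the right act on the support of
$\omega_G\otimes\omega_B$, where that state is positive definite. By continuity
of the logarithm on this space, the right-hand side tends to
$D(\omega_{GB}\|\omega_G\otimes\omega_B)=I(G;B)_\omega$ as $L\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Achievability Proof}
Let $0\leq R<\inC(\cN)$, and choose a strategy with $\theta_{GK}$ pure and
$I(G;B)_\omega>R$. By Lemma~\ref{lem:position}, we can fix $L$ and $\delta>0$
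such that the states \eqref{eq:letters} satisfy
\begin{align}\label{eq:rate}
R+H(\rho_1)+\delta\leq H(\bar\rho)-\delta .
\end{align}
Given $\eps>0$, let $n$ be large enough that Lemma~\ref{lem:typical} holds for
both $\rho_1$ and $\bar\rho$.

\subsubsection{Encoding}
Alice and Bob share $\theta^{\otimes nL}$. For time $i$, Alice holds
$T_{A,i}=K_{i,1}\cdots K_{i,L}$ and Bob holds $G_{i,1}\cdots G_{i,L}$. To
transmit a word $x^n\in[1:L]^n$, Alice applies $\cF^{(s_i)}$ to $K_{i,x_i}$ at
time $i$, sends the result through the channel, and discards the rest of
$T_{A,i}$. This encoder is causal and has the product form.

After averaging over $S_i$, the pair $G_{i,x_i}B_i$ is in the state
\eqref{eq:omega}, and each remaining $G_{i,y}$ is independently in the state
$\theta_G=\omega_G$. As the parameters are independent, Bob's state is
\begin{align}
\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}.
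\end{align}
These states have two properties.
\begin{enumerate}
\item[(A)] Each $\rho_{x^n}$ is unitarily equivalent to $\rho_1^{\otimes n}$.
By Lemma~\ref{lem:typical}(a), there is a projector $P_{x^n}$ of rank at most
$r=2^{n(H(\rho_1)+\delta)}$ with $\Tr(P_{x^n}\rho_{x^n})\geq1-\eps$.
\item[(B)] The uniform average of the states $\rho_{x^n}$ is
$\bar\rho^{\otimes n}$. By \eqref{eq:rate} and Lemma~\ref{lem:typical}(b), a
projector $W$ of rank at most $2^{nR}r$ has $\Tr(W\bar\rho^{\otimes n})\leq\eps$.
Hence $\Tr(W\rho_{x^n})\leq\eps$ for at least one word $x^n$.
\end{enumerate}

\subsubsection{Code Construction}
Set $W_0=0$. For $m=1,\ldots,J$, suppose that $W_{m-1}$ is a projector of rank
at most $(m-1)r$. Since $m-1\leq2^{nR}$, property (B) provides a word $x^n(m)$
such that
\begin{align}\label{eq:old}
\Tr\big(W_{m-1}\,\rho_{x^n(m)}\big)\leq\eps .
\end{align}
Take it as the codeword for $m$, and let $W_m$ project onto the sum of the
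ranges of $W_{m-1}$ and $P_{x^n(m)}$. Then $\rank W_m\leq mr$, so the
construction continues. Since $W_m\succeq P_{x^n(m)}$, property (A) gives
\begin{align}\label{eq:new}
\Tr\big(W_m\,\rho_{x^n(m)}\big)\geq1-\eps .
\end{align}

\subsubsection{Decoding and Error Probability Analysis}
As $W_0\preceq W_1\preceq\cdots\preceq W_J$, the operators
$\Lambda_m=W_m-W_{m-1}$ are mutually orthogonal projectors with sum $W_J$.
Subtracting \eqref{eq:old} from \eqref{eq:new} yields
\begin{align}\label{eq:success}
\Tr\big(\Lambda_m\,\rho_{x^n(m)}\big)\geq1-2\eps
\qquad\text{for every }m\in[1:J].
\end{align}
Adding $\one-W_J$ to $\Lambda_J$ completes the projective measurement and
preserves \eqref{eq:success}. We have constructed a $(2^{nR},n,2\eps)$ product
code of the stated form, so $\opCp(\cN)\geq\inC(\cN)$.

\subsection{Converse Proof}
Consider any $(2^{nR},n,\eps)$ code with $\eps<1$, possibly with memory at the
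encoder. Let the message be uniform and recorded in a classical register $M$.
All information quantities below refer to the state of $MT_BB^n$ before
decoding, averaged over $S^n$. Neither the encoder nor the channel acts on
$T_B$, so $I(M;T_B)=0$. By \eqref{eq:fano}, monotonicity under Bob's
measurement, and the chain rule,
\begin{align}\label{eq:chain}
(1-\eps)nR-1\leq I(M;T_BB^n)
=\sum_{i=1}^nI(M;B_i|T_BB^{i-1})
\leq\sum_{i=1}^nI(MT_BB^{i-1};B_i).
\end{align}

It remains to see that each term in the last sum comes from a strategy. Fix
$i$, let $M'$ be a copy of $M$, and set
\begin{align}
G=(M,T_B,B^{i-1}),\qquad K=(M',S^{i-1},Q_{i-1}).
\end{align}
After $i-1$ channel uses, these systems are in the state
\begin{align}
\theta_{GK}=\frac1J\sum_{m,\,s^{i-1}}\Big(\prod_{j<i}q(s_j)\Big)\,
\kb{m,m,s^{i-1}}_{MM'S^{i-1}}\otimes
\sigma^{m,s^{i-1}}_{T_BB^{i-1}Q_{i-1}},
\end{align}
where $\sigma^{m,s^{i-1}}$ is the state produced by the first $i-1$ steps given
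$m$ and $s^{i-1}$. By causality, these steps do not involve $S_i$, which is
independent of $(M,S^{i-1})$. Hence the state of $GK$ given $S_i=s$ is
$\theta_{GK}$, whatever the value of $s$.

Let $\cF^{(s)}_{K\to A}$ be the channel that reads $(m,s^{i-1})$ from
$M'S^{i-1}$, applies $\cE^{m,(s^{i-1},s)}$ to $Q_{i-1}$, and discards everything
except $A_i$. After the $i$th channel use, the state of $GB_i$ is exactly
\eqref{eq:omega} for this strategy. Later steps apply trace-preserving maps to
other systems and leave this marginal unchanged. Thus every term in the last
sum of \eqref{eq:chain} is at most $\inC(\cN)$, and
\begin{align}
(1-\eps)R\leq\inC(\cN)+\frac1n .
\end{align}
For an achievable rate, let $n\to\infty$ and then $\eps\to0$. This gives
$\opC(\cN)\leq\inC(\cN)$. Together with the direct part and
$\opCp(\cN)\leq\opC(\cN)$, it proves the theorem. \qed

\end{document}
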